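\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Phase Retrieval from Sets of Positive Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that a real analytic relation among finitely many $L^2$ Fourier series
with frequencies in a Sidon ($B_2$) set holds either almost everywhere or almost nowhere.
Consequently such a series, if it has at least three terms, is determined up to a
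unimodular scalar by its modulus on any set of positive measure.
This recovery is proved to be Lipschitz stable for sets and subspaces
introduced by Christ, Pineau, and Taylor.
\end{abstract}

\maketitle

Let $\Lambda\subset\Z$, and let $L^2_\Lambda$ consist of those $f\in L^2(\T,\CC)$
whose spectrum, the support of $\widehat f$, lies in $\Lambda$.
One calls $\Lambda$ a $B_h$ set if a sum of $h$ of its elements, repetitions allowed,
determines the summands up to order. The $B_2$ sets are also called Sidon sets,
and they include the $B_3$ sets.
Christ, Pineau, and Taylor \cite{CPT} have built from such sets infinite-dimensional
families $V$ that satisfy $L^p$-stable phase retrieval ($L^p$-SPR) with $p=2$ or $4$, meaning that
\begin{equation}\label{SPR}
\min_{|z|=1}\norm{f-zg}_p\le C\big\|\,|f|-|g|\,\big\|_p\quad\forall\,f,g\in V.
\end{equation}
Their proofs read products of coefficients of $f$ off an orthogonal expansion of $|f|^2$,
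and so require $|f|$ on its whole domain.
Is it enough to know $|f|$ on a set $\Omega$ of positive measure, however small and irregular?
The functions in question can be nowhere differentiable,
so analytic continuation is not available at the outset.

The linear version of this question is classical. Zygmund \cite{Z48} proved that
$\norm{f}_2\le C\norm{f}_{L^2(\Omega)}$ on $L^2_\Lambda$ if every nonzero integer has
at most $R$ representations as a difference of elements of $\Lambda$.
Nazarov \cite{Naz} showed that $C$ depends only on $R$ and $|\Omega|$.
Mikheev \cite{Mik} extended Zygmund's theorem to $\Lambda(p)$ sets \cite{Rud} with $p>2$,
those for which $L^2_\Lambda\subset L^p$.
These results settle uniqueness for real-valued functions, since $|f|=|g|$ then
forces $f-g$ or $f+g$ to vanish on a set of positive measure.
For complex-valued functions one can try to apply them to $|f|^2-|g|^2$,
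whose spectrum lies in $\Lambda-\Lambda$. That works for Hadamard lacunary $\Lambda$.
It cannot work in general, because the difference set of a Sidon set may be all of $\Z$
(Example~\ref{ex:perfect}).
In the phase retrieval literature, finite spectra with distinct differences are treated by
Ranieri, Chebira, Lu, and Vetterli \cite{RCLV} and by Zhang and Zhang \cite{ZZ},
and infinite-dimensional stability by Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT}
and by Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT}.
Here we answer the question by proving a nonlinear form of Zygmund's uniqueness theorem,
valid for every real analytic relation.

\medskip
Let $G$ be a compact connected metrizable abelian group, with Haar probability measure $|\cdot|$.
Equivalently, its dual group $\Gamma$ is countable and torsion-free.
We write $\Gamma$ additively and denote the characters by $e_\lambda$.
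The applications concern tori, but other groups will arise from these as limits.
Let $\Sigma=-\Sigma$ be a subset of $\Gamma$.
Call a tuple of elements of $\Sigma$ \emph{reduced} if no two of its entries add to zero.
We consider two hypotheses, in which $R<\infty$:
\begin{align}
&\text{Each $d\in\Gamma$ is the sum of at most $R$ reduced pairs.}\label{H1}\\
&\text{Each $d\in\Gamma$ is the sum of at most $R$ reduced triples.}\label{H2}
\end{align}
The first is Zygmund's condition.
If $\Sigma=\Lambda\cup-\Lambda$, then counting each pattern of signs separately shows that
\eqref{H1} holds with $R=6$ when $\Lambda$ is Sidon,
and that both hypotheses hold with $R=24$ when $\Lambda$ is a $B_3$ set.

Hypotheses \eqref{H1} and \eqref{H2} imply, respectively, that
\begin{equation}\label{L4}
\norm{f}_4\le C_R\norm{f}_2\quad\text{and}\quad\norm{f}_6\le C_R\norm{f}_2
\qquad\forall\,f\in L^2_\Sigma.
\end{equation}
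To see this, put $\alpha(\lambda)=|\widehat f(\lambda)|+|\widehat f(-\lambda)|$.
For $h=2,3$, the Fourier coefficient of $f^h$ at $d$ is majorized by the sum of
$\alpha(\lambda_1)\cdots\alpha(\lambda_h)$ over the tuples with sum $d$.
By Cauchy--Schwarz, the reduced tuples contribute a sequence of $\ell^2$ norm
at most $R^{1/2}\norm{\alpha}_2^h$. The others contribute at most
$\norm{\alpha}_2^2\one_{d=0}$ if $h=2$, and at most $3\norm{\alpha}_2^2\alpha(d)$ if $h=3$.

Our main result is a zero-one law. It needs only the first hypothesis.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy \eqref{H1}, let $F\in L^2_\Sigma(G,\R^m)$,
and let $\Psi:\R^m\to\R$ be real analytic.
If $\Psi\circ F$ vanishes on a set of positive measure, then it vanishes almost everywhere.
\end{theorem}

Zygmund's uniqueness theorem is the case of linear $\Psi$.
Complex-valued functions are included, since their real and imaginary parts
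also have spectra in $\Sigma$.

\begin{corollary}\label{cor:unique}
Let $\Sigma$ satisfy \eqref{H1}, and let $f,g\in L^2_\Sigma$ satisfy $|f|=|g|$
on a set of positive measure. Then $|f|=|g|$ almost everywhere.
If moreover $f,g\in L^2_\Lambda$ for a Sidon set $\Lambda$, and $f$ has at least three
nonzero Fourier coefficients, then $f=zg$ for a unimodular scalar $z$.
\end{corollary}

Three coefficients are needed, as $|1+2e_1|\equiv|2+e_1|$.
We turn to stability, which we formulate with the strongest norm on the left that \eqref{H1} provides.

\begin{definition}
A set $V\subset L^4(G)$ satisfies SPR from $\Omega$, with constant $C$, if
\begin{equation}\label{local}
\min_{|z|=1}\norm{f-zg}_{L^4(G)}\le C\big\|\,|f|-|g|\,\big\|_{L^1(\Omega)}\quad\forall\,f,g\in V.
\end{equation}
\end{definition}

This implies \eqref{SPR} for every $p\in[1,4]$.
Given distinct integers $\lambda_j$ and a nonnegative sequence $c\in\ell^2(\N)$,
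define, as in \cite[Example 6]{CPT},
\[E_c=\Big\{\sum_j a_je^{2\pi i\lambda_jx}:\ |a_j|=c_j\ \forall\,j\Big\}.\]

\begin{theorem}\label{thm:tori}
Let $\Omega\subset\T$ have positive measure.
If $\{\lambda_j\}$ is a Sidon set, then $E_c$ satisfies SPR from $\Omega$,
with a constant that depends on $\Omega$ and $c$ but not on the frequencies $\lambda_j$.
If $\{\lambda_j\}$ is a $B_3$ set, then the constant can be chosen to depend on $\Omega$ alone.
\end{theorem}

For comparison, \cite{CPT} proves $L^4$-SPR for $E_c$ on the whole circle.
In $L^2$ it gives a H\"older estimate with exponent $\frac{q-4}{2q-4}$,
assuming that $\{\lambda_j\}$ is also a $\Lambda(q)$ set with $q>4$.
Theorem~\ref{thm:tori} removes that assumption, raises the exponent to $1$,
and uses $|f|$ only on $\Omega$. For subspaces there is a transfer principle.

\begin{theorem}\label{thm:subspaces}
Let $\Sigma\subset\Z^r$ satisfy \eqref{H1} and \eqref{H2}.
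If a subspace $V\subset L^2_\Sigma(\T^r,\CC)$ satisfies $L^2$-SPR,
then it satisfies SPR from every set $\Omega\subset\T^r$ of positive measure.
\end{theorem}

\begin{example}\label{ex:rudin}
Let $(n_\nu)$ be an increasing sequence of positive integers,
and let $V\subset L^2(\T^2,\CC)$ be the closed span of the functions
$\sin(2\pi\nu y)e^{2\pi in_\nu x}$, $\nu\ge1$. Let $\Omega\subset\T^2$ have positive measure.
If $\{n_\nu\}$ is Sidon, then each $f\in V$ is determined up to a unimodular scalar
by the restriction of $|f|$ to $\Omega$.
If $\{n_\nu\}$ is a $B_3$ set, then $V$ satisfies SPR from $\Omega$.
\end{example}

\begin{proof}
The proof of \cite[Example 5]{CPT} shows that $V$ satisfies $L^4$-SPR for every Sidon sequence,
and $L^2$-SPR if that sequence is also a $\Lambda(6)$ set, as every $B_3$ set is.
So it suffices to check \eqref{H1}, and in the second case \eqref{H2},
for $\Sigma=\{(\pm n_\nu,\pm\nu)\}$.
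Consider the reduced pairs or triples with sum $d$.
Those whose first coordinates form a reduced tuple are bounded in number,
by the assumption on $\{n_\nu\}$. In any other, two entries add to $(0,\pm2\nu)$.
The third entry, if there is one, has the same first coordinate as $d$,
which leaves at most two choices for it, and then $\nu$ is determined.
\end{proof}

We first derive the results on phase retrieval from Theorem~\ref{thm:main},
whose proof comes last.

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Apply Theorem~\ref{thm:main} to $F=(f,g)$, with values in $\CC^2=\R^4$,
and to $\Psi(u,v)=|u|^2-|v|^2$.
In the Sidon case, let $a_j,b_j$ be the coefficients of $f,g$, with $a_1a_2a_3\ne0$.
Since $|f|^2=|g|^2$, we have $a_i\overline{a_j}=b_i\overline{b_j}$ for $i\ne j$. Hence
$|a_1|^2=(a_1\overline{a_2})(a_3\overline{a_1})/(a_3\overline{a_2})=|b_1|^2$,
and $z=\overline{b_1}/\overline{a_1}$ has the required property.
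\end{proof}

The two stability theorems rest on a version of this corollary for sequences.

\begin{lemma}\label{lem:sequences}
Let $\Sigma_n\subset\Z^r$ be symmetric sets satisfying \eqref{H1} with a common $R$,
and let $u_n,v_n\in L^2_{\Sigma_n}$ be bounded in $L^2$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\sup_n\sum_\lambda\min(\eps,|\widehat{u_n}(\lambda)|)^2\to0$ as $\eps\to0$.
\item[(b)] Each $\Sigma_n$ satisfies \eqref{H2} with constant $R$.
\end{enumerate}
If $\re(u_n\overline{v_n})\to0$ in measure on a set $\Omega\subset\T^r$ of positive measure,
then $\re(u_n\overline{v_n})\to0$ in $L^2(\T^r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
By homogeneity we take $\norm{c}_2=1$. Suppose that either assertion fails.
By \eqref{L4} there are then pairs $f_n\ne g_n$ in sets $E_c$ such that
\begin{equation}\label{bad}
\langle f_n,g_n\rangle\ge0,\qquad
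\big\|\,|f_n|-|g_n|\,\big\|_{L^1(\Omega)}=o\big(\norm{f_n-g_n}_2\big).
\end{equation}
The frequencies may vary with $n$, and for the second assertion so may $c$. Set
\begin{equation}\label{uv}
u_n=f_n+g_n,\quad v_n=\frac{f_n-g_n}{\norm{f_n-g_n}_2},\quad\text{so that}\quad
\re(u_n\overline{v_n})=\frac{|f_n|^2-|g_n|^2}{\norm{f_n-g_n}_2}.
\end{equation}
Since $|f_n|+|g_n|$ is bounded in $L^2$, the last expression tends to zero in measure on $\Omega$.
For the first assertion, (a) holds because $\sum_j\min(\eps,2c_j)^2\to0$.
For the second, (b) holds. Therefore $\norm{\re(u_n\overline{v_n})}_2\to0$.
But if $a_j,b_j$ are the coefficients of $f_n,g_n$, then the Sidon property gives, as in \cite{CPT},
\[\big\||f_n|^2-|g_n|^2\big\|_2^2=\sum_{i,j}|a_i\overline{a_j}-b_i\overline{b_j}|^2
=2-2\langle f_n,g_n\rangle^2\ge\norm{f_n-g_n}_2^2.\]
Thus $\norm{\re(u_n\overline{v_n})}_2\ge1$, a contradiction.
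\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspaces}]
If the conclusion fails, there are $f_n\ne g_n$ in $V$ satisfying \eqref{bad}.
Normalize them by $\norm{f_n+g_n}_2=1$, which makes them bounded, and define $u_n,v_n$ by \eqref{uv}.
Lemma~\ref{lem:sequences} again gives $\re(u_n\overline{v_n})\to0$ in $L^2$.
We now pass to an orthogonal pair, an idea taken from \cite{FOPT}.
The unit vectors $u_n,v_n\in V$ have a real inner product,
so $f_n'=u_n+v_n$ and $g_n'=u_n-v_n$ are orthogonal, and $\norm{f_n'-zg_n'}_2=2$ whenever $|z|=1$.
On the other hand,
\[\big\|\,|f_n'|-|g_n'|\,\big\|_2^2\le\big\||f_n'|^2-|g_n'|^2\big\|_1
=4\norm{\re(u_n\overline{v_n})}_1\to0.\]
This contradicts $L^2$-SPR.
\end{proof}

To prove Lemma~\ref{lem:sequences} we separate large from small coefficients,
as is done for independent random variables in \cite{ADRT}.
The large ones define a Fourier series on a new group,
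and the small ones have Gaussian moments up to the order that we need.

\begin{proof}[Proof of Lemma~\ref{lem:sequences}]
It suffices to obtain the conclusion along a subsequence, and we pass to subsequences freely.
Regard $F_n=(u_n,v_n)$ as an element of $L^2_{\Sigma_n}(\T^r,\R^4)$,
and $P(u,v)=(\re u\overline v)^2$ as a quartic form on $\R^4$.
The functions $P(F_n)$ are uniformly integrable.
In case (b), they are bounded in $L^{3/2}$ by \eqref{L4}.
In case (a), $v_n$ is bounded in $L^4$, the terms of $u_n$ with coefficients larger than $\eps$
have a sum bounded by $C/\eps$, and the rest of $u_n$ is uniformly small in $L^4$.

\smallskip\noindent\emph{The large coefficients.}
Choose distinct $\lambda_{n,1},\lambda_{n,2},\ldots\in\Z^r$, including the spectrum of $F_n$,
so that the vectors $a_{n,j}=\widehat{F_n}(\lambda_{n,j})$ have nonincreasing lengths.
Then $|a_{n,j}|\le Cj^{-1/2}$. By a diagonal argument we may assume that $a_{n,j}\to a_j$
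for each $j$, and that each of the countably many equations
\begin{equation}\label{relation}
k+\sum_jm_j\lambda_{n,j}=0,\qquad(k,m)\in\Z^r\oplus\bigoplus_j\Z,
\end{equation}
either holds for all large $n$ or fails for all large $n$.
Let $\Gamma$ be the quotient of $\Z^r\oplus\bigoplus_j\Z$ by the subgroup of those $(k,m)$
for which it holds, and let $\lambda_j\in\Gamma$ be the class of the $j$-th generator of $\bigoplus_j\Z$.
The group $\Gamma$ is countable and torsion-free, the $\lambda_j$ are distinct,
and $\Z^r$ embeds in $\Gamma$. Let $G$ be the dual of $\Gamma$.
The embedding induces a measure-preserving homomorphism $\pi:G\to\T^r$.

Let $\Sigma=\{\lambda_j:a_j\ne0\}$ and $F=\sum_ja_je_{\lambda_j}\in L^2_\Sigma(G)$.
If $a_j\ne0$, then for large $n$ we have $-\lambda_{n,j}=\lambda_{n,i}$ for an index $i$
with $|a_{n,i}|=|a_{n,j}|$. This index stays bounded, so one value of it serves
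infinitely often, and hence for all large $n$.
Thus $\lambda_i=-\lambda_j$ and $a_i=\overline{a_j}$.
It follows that $\Sigma$ is symmetric and that $F$ takes values in $\R^4$.
Moreover $\Sigma$ satisfies \eqref{H1}, because $R+1$ reduced pairs with a common sum
would give the same configuration in $\Sigma_n$ for large $n$.

Choose $N_n\to\infty$ so slowly that $\sum_{j\le N_n}|a_{n,j}-a_j|^2\to0$,
and let $\eps_n=CN_n^{-1/2}$. Write $F_n=H_n+T_n$, where $H_n$ consists of the terms
with $|a_{n,j}|>\eps_n$. Both parts take values in $\R^4$.
The coefficients of $H_n$, indexed by $j$, converge to $(a_j)$ in $\ell^2$. So by \eqref{L4},
\begin{equation}\label{head}
\lim_{N\to\infty}\limsup_{n\to\infty}\Big\|H_n-\sum_{j\le N}a_je_{\lambda_{n,j}}\Big\|_4=0.
\end{equation}
Consequently, for every $k\in\Z^r$ and every polynomial $p$ of degree at most $4$,
\begin{equation}\label{headmoments}
\int_{\T^r}e_k\,p(H_n)\to\int_Ge_k\,p(F).
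\end{equation}
Indeed, if $H_n$ and $F$ are replaced by the corresponding sums over $j\le N$,
then the two integrals are equal for large $n$ by the definition of $\Gamma$,
and H\"older's inequality controls the errors.

\smallskip\noindent\emph{The small coefficients.}
We may assume that the matrices $\int T_nT_n^{\top}$ converge.
Let $\zeta$ be a centered Gaussian vector in $\R^4$ with the limit as its covariance.
We claim that
\begin{equation}\label{tail}
\sup_{d\in\Z^r}\big|\widehat{q(T_n)}(d)-\one_{d=0}\,\EE q(\zeta)\big|\to0
\end{equation}
for every monomial $q$ of degree $l\le3$, and also for $q=P$.

Let $\alpha=|\widehat{T_n}|$, so that $\alpha\le\eps_n$ and $\sum\alpha^2\le C$.
The coefficient $\widehat{q(T_n)}(d)$ is a sum over $l$-tuples in $\Sigma_n$ with sum $d$,
each term being majorized by the product of the values of $\alpha$ at the entries.
For $l\le1$ the claim is clear. For $l=2$ it follows from the choice of $\zeta$ if $d=0$,
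and from \eqref{H1} otherwise.
Now let $l=3$, or let $l=4$ in case (b).
At most $R$ reduced tuples with sum $d$ have a given entry in a given position.
By the arithmetic-geometric mean inequality, the reduced tuples therefore contribute
at most $R\sum\alpha^l=O(\eps_n)$.
The other tuples contribute at most $3\eps_n\sum\alpha^2$ if $l=3$,
and at most $6R\eps_n^2\sum\alpha^2$ if $l=4$ and $d\ne0$.
If $l=4$ and $d=0$, each of them consists of two pairs of opposite elements.
The three possible pairings yield, in the limit, the three terms of Wick's formula for $\EE q(\zeta)$,
and the tuples counted more than once contribute $O(\sum\alpha^4)=O(\eps_n^2)$.

It remains to treat $q=P$ in case (a). There the $u$ component of $T_n$ tends to zero in $L^2$,
hence in $L^4$, and the $u$ component of $\zeta$ vanishes.
So $\norm{P(T_n)}_1\to0=\EE P(\zeta)$, and \eqref{tail} is proved.

\smallskip\noindent\emph{Conclusion.}
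Expand $P(H_n+T_n)$ as $P(T_n)$ plus a linear combination of products $p(H_n)q(T_n)$ of monomials,
with $\deg p+\deg q=4$ and $\deg q\le3$.
Consider the integral of such a product against $e_k$.
By \eqref{head} and H\"older's inequality, we may replace $H_n$ by the sum over $j\le N$
with an error that is small for large $N$.
The Fourier coefficients of $e_k\,p(H_n)$ then become bounded in $\ell^1$, uniformly in $n$,
so \eqref{tail} allows us to replace $q(T_n)$ by $\EE q(\zeta)$.
With \eqref{headmoments}, this shows that
\begin{equation}\label{limit}
\int_{\T^r}\varphi\,P(F_n)\to\int_G(\varphi\circ\pi)\,\Psi(F),
\qquad\text{where }\Psi(y)=\EE P(y+\zeta),
\end{equation}
for every trigonometric polynomial $\varphi$.
Uniform integrability and approximation by Fej\'er means extend \eqref{limit} to $\varphi=\one_\Omega$.
For this $\varphi$ the left side tends to zero, by the hypothesis and uniform integrability.
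Since $\Psi$ is a nonnegative polynomial, $\Psi(F)$ vanishes almost everywhere on $\pi^{-1}(\Omega)$,
and hence almost everywhere on $G$ by Theorem~\ref{thm:main}.
Taking $\varphi=1$ in \eqref{limit} completes the proof.
\end{proof}

We come to Theorem~\ref{thm:main}. The idea is that a relation on a set of positive measure
forces $F$ to be analytic, except in directions that the relation does not constrain.

Since $\Gamma$ is countable and torsion-free, there is an injective homomorphism $\xi:\Gamma\to\R$.
Define $\omega_t\in G$ by $e_\lambda(\omega_t)=e^{it\xi(\lambda)}$.
When $G=\T$, the flow $x\mapsto x+\omega_t$ is rotation.
For $F\in L^2(G,\R^m)$, write $F\in\mathcal H^k$ if the series
\[F_j=\frac1{j!}\sum_\lambda(i\xi(\lambda))^j\widehat F(\lambda)e_\lambda,\qquad0\le j\le k,\]
converge in $L^2$. In that case, by Fubini's theorem and approximation by trigonometric polynomials,
for almost every $x$ the function $t\mapsto F(x+\omega_t)$ lies in the Sobolev space
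$H^k_{\rm loc}(\R)$ and has derivatives $j!F_j(x+\omega_t)$.
Call $F$ \emph{analytic along the flow} if $\sum_k\rho^{2k}\norm{F_k}_2^2<\infty$ for some $\rho>0$.
Then for almost every $x$, the sum $\sum_k\rho^{2k}\int_I|F_k(x+\omega_t)|^2\,dt$ is finite
for all bounded intervals $I$, so that $t\mapsto F(x+\omega_t)$ agrees almost everywhere
with a real analytic function on $\R$.

\begin{lemma}\label{lem:regularity}
Let $\Sigma$ satisfy \eqref{H1} and let $F\in L^2_\Sigma(G,\R^m)$.
Let $U\subset\R^m$ be open and $\Phi:U\to\R^s$ real analytic.
Suppose that $F\in U$ and $\Phi(F)=0$ on a set $\Omega_0$ of positive measure, and that
\begin{equation}\label{nondeg}
\text{for each $v\in\R^m\setminus\{0\}$,}\quad D\Phi(F)v\ne0\text{ almost everywhere on }\Omega_0.
\end{equation}
Then $F$ is analytic along the flow.
\end{lemma}

We deduce the theorem from this lemma before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
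Assume that $\Psi\not\equiv0$. Let $Z=\Psi^{-1}(0)$, and let $\mu$ be the distribution of $F$,
so that $\mu(Z)>0$. Among the connected embedded real analytic submanifolds $Y\subset\R^m$
with $\mu(Y\cap Z)>0$, which include $\R^m$ itself, choose one of least dimension.

The zeros of an analytic function $\psi\not\equiv0$ on $Y$ are covered by countably many
connected analytic submanifolds of lower dimension. Indeed, in a chart, a zero of order $l$
lies on one of the hypersurfaces $\{\partial^\beta\psi=0,\ \nabla\partial^\beta\psi\ne0\}$
with $|\beta|=l-1$. By minimality,
\begin{equation}\label{identity}
\mu\big(\{y\in Y\cap Z:\psi(y)=0\}\big)>0\ \Longrightarrow\ \psi\equiv0\text{ on }Y
\end{equation}
for every analytic $\psi$ on $Y$. In particular $Y\subset Z$, and so $\dim Y<m$.

Let $W$ be the intersection of the tangent spaces $T_yY$, $y\in Y$,
and write points of $\R^m$ as $(y',w)\in W^\perp\times W$.
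There is a product of open balls $U=U'\times U''$ such that $\mu(Y\cap U)>0$
and $Y\cap U$ is the zero set of an analytic submersion $\widetilde\Phi$ on $U$.
Constant vector fields with values in $W$ are tangent to $Y$, and $Y\cap U$ is closed in $U$.
Hence every segment in $U$ that is parallel to $W$ and meets $Y$ is contained in $Y$.
That is, $Y\cap U=Y'\times U''$ for some $Y'\subset U'$.

Fix $w_0\in U''$ and let $\Phi=\widetilde\Phi(\cdot,w_0)$.
Write $F=(F',F'')$, and let $\Omega_0=F^{-1}(Y\cap U)$.
Then $F'\in L^2_\Sigma(G,W^\perp)$ and $\Phi(F')=0$ on $\Omega_0$.
To verify \eqref{nondeg}, suppose that $v\in W^\perp$ and that $D\Phi(F')v=0$ on a subset
of $\Omega_0$ of positive measure. The tangent space to $Y'\times U''$ at $(y',w)$
does not depend on $w$, so $v\in T_yY$ for a set of $y$ of positive $\mu$ measure.
Applying \eqref{identity} to $\psi(y)=\operatorname{dist}(v,T_yY)^2$ gives $v\in W$, so $v=0$.
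By Lemma~\ref{lem:regularity}, $F'$ is analytic along the flow.

For $y'\in Y'$, the function $\Psi(y',\cdot)$ vanishes on $U''$, and therefore on all of $W$.
Thus for each $w\in W$, the set $S_w=\{x:\Psi(F'(x),w)=0\}$ contains $\Omega_0$.
On almost every orbit $\Psi(F',w)$ is analytic, so $\one_{S_w}(x+\omega_t)$ is
almost everywhere constant in $t$. Hence the translates of $\one_{S_w}$ by $\omega_t$ and
$\omega_{t'}$ agree for almost every $(t,t')$.
Since $\xi$ is injective, $\widehat{\one_{S_w}}(\lambda)=0$ for all $\lambda\ne0$, and so $|S_w|=1$.
Letting $w$ range over a countable dense set, we find that for almost every $x$,
$\Psi(F'(x),w)=0$ for all $w\in W$. Take $w=F''(x)$.
\end{proof}

Lemma~\ref{lem:regularity} has a linear ancestor in Zygmund's theorem that a lacunary series
which agrees with an analytic function on a set of positive measure is itself analytic
\cite[Chapter V]{Zbook}.
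Its proof borrows the usual scheme for nonlinear elliptic equations,
difference quotients followed by majorant series.
The part of the elliptic estimate is played by the following matrix form of Zygmund's
estimate for high frequencies.

\begin{lemma}\label{lem:coercive}
Let $\Sigma$ satisfy \eqref{H1}. Let $M$ be a bounded measurable function on $\Omega\subset G$
with values in the real $s\times m$ matrices, and let $\kappa$ be the least eigenvalue of
$\int_\Omega M^\top M$. If unit vectors $w_n\in L^2_\Sigma(G,\R^m)$ tend weakly to zero, then
$\liminf_n\int_\Omega|Mw_n|^2\ge\kappa$.
\end{lemma}

\begin{proof}
The matrices $S_n=\int_Gw_nw_n^\top$ are positive semidefinite and have trace $1$.
The entries of $w_nw_n^\top-S_n$ have mean zero and are bounded in $L^2$ by \eqref{L4}.
Each of their other Fourier coefficients is a sum of at most $R$ products of coefficients
of $w_n$ at fixed frequencies, and so tends to zero.
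These entries therefore tend weakly to zero, and
$\int_\Omega|Mw_n|^2=\operatorname{tr}\big(S_n\int_\Omega M^\top M\big)+o(1)\ge\kappa+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
After shrinking $\Omega_0$, we may assume that $F(\Omega_0)$ lies in a closed ball $K\subset U$.
On $K$ the derivatives of $\Phi$, as multilinear maps, satisfy $\norm{D^l\Phi}\le l!A^l$
for some $A$ and all $l\ge1$. Put $M=D\Phi(F)$.
By \eqref{nondeg}, Lemma~\ref{lem:coercive} applies with some $\kappa>0$
on every subset of $\Omega_0$ of positive measure.

If $F\in\mathcal H^k$ with $k\ge1$, then almost everywhere on $\Omega_0$,
\begin{equation}\label{chain}
MF_k=-\sum_{l=2}^k\frac1{l!}\sum_{\substack{j_1+\dots+j_l=k\\ j_1,\dots,j_l\ge1}}
D^l\Phi(F)(F_{j_1},\dots,F_{j_l}).
\end{equation}
Indeed, along almost every orbit $F$ is continuous, and $\Phi(F)$ belongs to $H^k_{\rm loc}$
on the open set of times at which $F\in U$.
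The derivative of an absolutely continuous function vanishes almost everywhere on its zero set.
By iteration, the $k$-th derivative of $\Phi(F)$ vanishes almost everywhere on the zero set of $\Phi(F)$.
The chain rule and Fubini's theorem now give \eqref{chain}.

\smallskip\noindent\emph{Smoothness.}
Suppose that $F\in\mathcal H^k\setminus\mathcal H^{k+1}$ for some $k\ge0$.
Write $\Delta_tu(x)=u(x+\omega_t)-u(x)$ and $\delta_t=\norm{\Delta_tF_k}_2$.
As $t\to0$ we have $\delta_t\to0$, while $\delta_t/|t|\to\infty$ by Fatou's lemma.
Each Fourier coefficient of $\Delta_tF_k$ is $O(|t|)$, so the unit vectors
$w_t=\Delta_tF_k/\delta_t$ tend weakly to zero.

Choose $\Omega\subset\Omega_0$ of positive measure on which $F_0,\dots,F_k$ are bounded,
and let $\Omega_t=\{x\in\Omega:x+\omega_t\in\Omega\}$ for $t\neq0$.
Since $|\Omega\setminus\Omega_t|\to0$ and $w_t$ is bounded in $L^4$,
we have $\norm{Mw_t}_{L^2(\Omega\setminus\Omega_t)}\to0$.
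If $k=0$, Taylor's formula gives $|M\Delta_tF|\le C|\Delta_tF|^2$ on $\Omega_t$,
and by \eqref{L4} the right side has $L^2$ norm $O(\delta_t^2)$.
If $k\ge1$, subtract \eqref{chain} at $x$ from \eqref{chain} at $x+\omega_t$.
Because the right side of \eqref{chain} involves only $F_0,\dots,F_{k-1}$, this gives
\[|M\Delta_tF_k|\le C\sum_{j<k}|\Delta_tF_j|\quad\text{almost everywhere on }\Omega_t,\]
and the last sum has $L^2$ norm $O(|t|)$.
In both cases $\norm{Mw_t}_{L^2(\Omega)}\to0$, contrary to Lemma~\ref{lem:coercive}.
Thus $F\in\mathcal H^k$ for every $k$.

\smallskip\noindent\emph{Analyticity.}
If $\xi$ is bounded on the spectrum of $F$, there is nothing more to prove.
Otherwise, for each $\lambda$ there is a $\lambda'$ in the spectrum with $|\xi(\lambda')|>|\xi(\lambda)|$.
The coefficient of $F_k/\norm{F_k}_2$ at $\lambda$ is then $O(|\xi(\lambda)/\xi(\lambda')|^k)$,
so these unit vectors tend weakly to zero.

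Put $b_j=j\norm{F_j}_2$ for $j\ge1$. By Chebyshev's inequality,
$|F_j|>Lb_j$ on a set of measure at most $L^{-2}j^{-2}$. Hence for some large $L$, the set
\[\Omega=\{x\in\Omega_0:|F_j(x)|\le Lb_j\ \ \forall\,j\ge1\}\]
has positive measure. By Lemma~\ref{lem:coercive} there are $C$ and $k_0\ge1$ such that
$\norm{F_k}_2\le C\norm{MF_k}_{L^2(\Omega)}$ for $k>k_0$.
In each term of \eqref{chain}, the largest index $j$ is at least $k/l$,
so the corresponding factor has $L^2$ norm at most $lb_j/k$.
Bounding the other factors pointwise on $\Omega$, we see that the term has
$L^2(\Omega)$ norm at most $k^{-1}lA^lL^{l-1}b_{j_1}\cdots b_{j_l}$.
Therefore, for some $B\ge1$,
\[b_k\le\sum_{l=2}^kB^l\sum_{j_1+\dots+j_l=k}b_{j_1}\cdots b_{j_l}\qquad\forall\,k>k_0.\]
All indices on the right are less than $k$. So the sums $\sigma_N=\sum_{k=1}^Nb_k\rho^k$ satisfy
\[\sigma_{N+1}\le\sigma_{k_0}+\sum_{l\ge2}(B\sigma_N)^l\qquad\forall\,N\ge k_0.\]
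Let $\eta=(2B)^{-2}$, and choose $\rho>0$ so small that $\sigma_{k_0}\le\eta/2$.
Since $\sum_{l\ge2}(B\eta)^l\le2B^2\eta^2=\eta/2$, induction gives $\sigma_N\le\eta$ for all $N$.
Thus $\sum_k\rho^k\norm{F_k}_2<\infty$, and $F$ is analytic along the flow.
\end{proof}

\noindent{\bf Remark.}\
The proof of Theorem~\ref{thm:main} uses \eqref{H1} only through the $L^4$ inequality
and the finiteness of the number of reduced pairs with a given sum.
Any exponent $p\in(2,4]$ would serve in place of $4$: the weak convergence in
Lemma~\ref{lem:coercive} then takes place in $L^{p/2}$, and for $k=0$ one uses
$|\Delta_tF|^2\le C|\Delta_tF|^{p/2}$ on $\Omega_t$.
Hence the theorem holds for every symmetric $\Lambda(p)$ subset of $\Z$, $p>2$,
whose gaps tend to infinity.
Connectedness of $G$ cannot be dropped. The Rademacher characters satisfy \eqref{H1},
and the sum of two of them vanishes on a set of measure $\frac12$.

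\medskip
The last example shows that Corollary~\ref{cor:unique} cannot be obtained from
the location of the spectrum of $|f|^2-|g|^2$ alone.
It also shows that $\R^m$ cannot be replaced in Theorem~\ref{thm:main} by a Hilbert space,
even when $\Psi$ is quadratic.

\begin{example}\label{ex:perfect}
There is a Sidon set $\Lambda$ with $\Lambda-\Lambda=\Z$.
For every closed arc $\Omega\ne\T$ there are $f,g\in L^2_\Lambda(\T,\ell^2)$ such that
$\norm{f(x)}_{\ell^2}=\norm{g(x)}_{\ell^2}$ on $\Omega$, but not almost everywhere on $\T$.
\end{example}

\begin{proof}
The set comes from the well-known greedy construction. Start from $\{0\}$, and at each step
adjoin $n$ and $n+d$, where $d$ is the least positive integer that is not yet a difference
and $n$ is sufficiently large.
Write each $d\ge1$ as $m_d-n_d$ with $m_d,n_d\in\Lambda$.
Let $h\not\equiv0$ be a smooth real function of mean zero that vanishes on $\Omega$.
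Choose $\beta_d$ with $2\beta_d^2=\widehat h(d)$, and set
\[f_d=\beta_de_{m_d}+\overline{\beta_d}\,e_{n_d},\qquad
g_d=\beta_de_{m_d}-\overline{\beta_d}\,e_{n_d}.\]
Since $\widehat h\in\ell^1$, both $f=(f_d)$ and $g=(g_d)$ belong to $L^2_\Lambda(\T,\ell^2)$, and
\[\sum_{d\ge1}\big(|f_d|^2-|g_d|^2\big)=\sum_{d\ge1}2\re\big(\widehat h(d)e_d\big)=h.\qedhere\]
\end{proof}

\noindent{\bf Remark.}\
The constants in Theorems~\ref{thm:tori} and~\ref{thm:subspaces} come from compactness
and are not explicit. We have not shown that they depend on $\Omega$ only through $|\Omega|$,
as the constant in Nazarov's linear theorem does.
Nor do we know whether \eqref{H2} can be omitted from Theorem~\ref{thm:subspaces}.

\end{document}
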